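# The Price of Incorrect Aggregation and the Limits of Hybrid Sensor Selection with Unit Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensors are often selected by one rule for aggregating pairwise coverage values and judged by another. Bar-Noy et al. bounded the resulting loss for the rules MAX, SUM and PROB, and proposed a hybrid algorithm to contain it. We determine how far their results can be improved when sensors have unit costs. Selecting greedily by PROB and evaluating by SUM loses a worst-case factor of exactly $1/(1-\frac12e^{2/e-1})\approx1.623$, and the reverse loses exactly $(\frac e{e-1})^2$. For unit node weights, we also find the leading constants of the four prices that grow as $\sqrt n$. We then ask what fraction of several optima a single set can attain. In randomized polynomial time, assuming NP ≠ RP, the threshold for MAX together with either SUM or PROB is $1-\Omega\approx0.4329$, where $\Omega=e^{-\Omega}$. For all three rules it is an explicit constant, numerically 0.4277. No interleaving of greedy MAX and SUM steps guarantees more than $1-e^{-1/2}\approx0.3935$.

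## I. INTRODUCTION

A sensor network that can afford to read only $k$ of its $n$ sensors must predict the others from them. Often it is known only how well each single sensor predicts each other one. These values must be aggregated, usually by their maximum (*max*), their total capped at one (*sum*), or the probability that at least one independent prediction succeeds (*prob*).

Bar-Noy, Johnson, Naghibolhosseini, Rawitz and Shamoun [1] introduced the price $d(a,b)$ of running greedy selection for criterion $b$ when the result is judged by $a$. Their upper and lower bounds differ for all six ordered pairs. They also proposed alternating between *max* and *sum*, which attains at least $\frac12\cdot\frac{e-1}e\approx0.316$ of both optima. They asked for tighter bounds and for the best way to divide the budget.

We answer both questions for unit costs. Table I lists the results. Our examples all have unit node weights. The guarantees allow arbitrary weights, except in the two rows that depend on $n$.

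**TABLE I. Results for unit costs. The last two rows assume NP ≠ RP.**

| Quantity | In [1] | Here |
|---|---|---|
| $d(sum,prob)$ | 1.333 to 2.503 | $1/(1-\frac12e^{2/e-1})\approx1.623$ |
| $d(prob,sum)$ | 1.582 to 2.503 | $(\frac e{e-1})^2\approx2.503$ |
| $d_n(max,sum)$, $d_n(max,prob)$, $d_n(sum,max)$ | $0.5\sqrt n$ to $\sqrt n$ | $(0.5+o(1))\sqrt n$ |
| $d_n(prob,max)$ | $0.316\sqrt n$ to $\sqrt n$ | $(0.3190\ldots+o(1))\sqrt n$ |
| Best interleaving of *max* and *sum* steps | at least 0.316 | $1-e^{-1/2}$ |
| Polynomial-time threshold, *max* and one other criterion | at least 0.316 with *sum* | $\alpha_2=1-\Omega\approx0.4329$ |
| Polynomial-time threshold, all three criteria | a constant | $\alpha_3\approx0.4277$ |

The value $1-\Omega$ is what one would expect if *sum* were linear, although *sum* alone is as hard as maximum coverage. The reason is that the criteria share their edge weights. Rounding a fractional solution for *sum* loses value only where edges are heavy, and heavy edges make the optimum of *max* large. The nodes selected for *max* then repay the whole loss.

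Section II reviews earlier work, and Sections III and IV give the model and basic tools. Section V determines the prices, Section VI treats hybrid selection, and Section VII concludes.

## II. RELATED WORK

The model and the price are from [1]. Greedy selection attains $1-1/e$ of the optimum of a monotone submodular function [2], and this is the best possible in polynomial time for coverage unless P = NP [3]. Our grids adapt the usual tight example for greedy coverage [4]. Conforti and Cornuéjols [5] analyzed greedy selection by treating separately the steps that pick an optimal element. We combine that idea with multipliers in the style of a factor-revealing program [6]. Lackner and Skowron [7] study the related question of judging one committee voting rule by the objective of another.

For a constant number of monotone submodular objectives, any achievable vector of values can be approximated within $1-1/e-\varepsilon$ [8]; see also [9]. Only half of both optima need be achievable here, so this yields 0.316. Giving each of two criteria half the greedy steps yields $1-e^{-1/2}$ by [2]. That is the best earlier guarantee we know of.

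Our algorithm uses the facility location relaxation [10] and the standard coverage relaxation [11]. Barman et al. [12], [13] showed that capped counting objectives become easier as the cap grows, and we borrow their use of convex-order comparisons. Those papers treat one objective at a time. The new step here is to charge the rounding loss of one criterion to the solution for another.

## III. PROBLEM FORMULATION

An instance has $n$ nodes $v_i$ with weights $w_i\ge0$, edge weights $w_{ji}\in[0,1]$ with $w_{ii}=1$, and a budget $k\le n$. Every node costs one. A set $S$ covers $v_i$ to the extent

- $W_{max}(S,v_i)=\max_{v_j\in S}w_{ji}$,
- $W_{sum}(S,v_i)=\min\{1,\sum_{v_j\in S}w_{ji}\}$,
- $W_{prob}(S,v_i)=1-\prod_{v_j\in S}(1-w_{ji})$.

Let $W_a(S)=\sum_iw_iW_a(S,v_i)$, and let $OPT_a$ be its maximum over sets of $k$ nodes. An *$a$-step* adds an unselected node with the largest gain in $W_a$. The set $ALG_a$ is the result of $k$ such steps. As in [1], an adversary breaks ties.

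**Definition III.1.** The price $d_n(a,b)$ is the supremum of $W_a(ALG_a)/W_a(ALG_b)$ over instances with $n$ nodes of unit weight, and $d(a,b)=\sup_nd_n(a,b)$.

**Definition III.2.** For a family $\mathcal C$ of criteria, a set $S$ is *$\alpha$-good* if $|S|\le k$ and $W_a(S)\ge\alpha\,OPT_a$ for every $a\in\mathcal C$.

## IV. PROBLEM ANALYSIS

The three objectives are monotone and submodular. They agree on single nodes and satisfy $W_{max}\le W_{prob}\le W_{sum}$. From any current set, an $a$-step closes at least a $1/k$ fraction of the gap to $OPT_a$ [2].

**Lemma IV.1.** If the edges from $S$ to $v$ have total weight $\ell$, then $W_{prob}(S,v)\le1-e^{-\ell}+W_{max}(S,v)/e$.

*Proof:* Let $m=W_{max}(S,v)$. Since $1-w\ge e^{-w}(1-w^2)$, the product of $1-w$ over these edges is at least $e^{-\ell}(1-m\ell)$. Finally, $\ell e^{-\ell}\le1/e$. ∎

We describe examples in *bipartite form*, with selectable *sensors* of no weight and unselectable *targets* of rational weight. To obtain an instance with unit weights, replace each target of weight $\omega$ by $N\omega$ copies, for a large common denominator $N$, and add all self-loops.

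After division by $N$, a set of at most $k$ nodes has a value within $k/N$ of the bipartite value of its sensors. While only sensors have been selected, a sensor gains one plus $N$ times its bipartite gain, and a copy of a target gains at most one. Greedy runs are therefore preserved.

A *grid* with row weights $\omega_t$ has $k$ columns and a target of weight $\omega_t/k$ in every cell of row $t$. Unless stated otherwise, a *row sensor* or *column sensor* has edges of weight one to the targets in its row or column.

## V. THE EXACT PRICE OF THE WRONG OBJECTIVE FUNCTION

### A. Selecting by prob and evaluating by sum

Throughout this subsection, $r=\frac12e^{2/e-1}=0.3838\ldots$ Note that $r>1/e$.

**Theorem V.1.** For arbitrary node weights, $W_{sum}(ALG_{prob})\ge(1-r)\,OPT_{sum}$.

*Proof:* We add up the greedy inequalities with suitable multipliers and check the result at each node. For $\tau\in[0,1]$, define

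$$c(\tau)=\max\{0,\,2-4e^{-\tau}\},\qquad \Lambda(\tau)=\begin{cases}r(e^\tau-1)&\tau\le\ln2,\\ re^{c(\tau)}&\tau\ge\ln2.\end{cases}$$

The derivative $\lambda=\Lambda'$ equals $re^\tau$ on the first interval and $4e^{-\tau}\Lambda$ on the second. It is continuous and increasing. Also $\Lambda(0)=0$, $\Lambda(1)=1/(4r)$ and $\lambda(1)=1/(er)<1$. We need two more properties:

$$\tau\lambda(\tau)\le\tfrac4e\Lambda(\tau)\le\lambda(\tau),\tag{1}$$

$$\lambda(\tau)\le re^c+(1-c)\Lambda(\tau)\quad\text{for all }c\ge0.\tag{2}$$

On the first interval, (1) holds because $\lambda/\Lambda\ge2$ and $\tau/(1-e^{-\tau})\le2\ln2<4/e$. On the second it reads $\tau e^{-\tau}\le1/e\le e^{-\tau}$. The right side of (2) is convex in $c$ and is smallest at $c=c(\tau)$, where it equals $\lambda(\tau)$.

*The multipliers.* Let $O$ be an optimal set of $k$ nodes for *sum*, and let $S_t$ be the first $t$ nodes of $ALG_{prob}$. We may assume $S_k\ne O$. Put

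$$\tau_t=\frac{|S_t\setminus O|}{|O\setminus S_t|},\qquad N_t=|O\setminus S_{t-1}|,\qquad\mu_t=\Lambda(\tau_t)-\Lambda(\tau_{t-1}).$$

Then $\tau_0=0$ and $\tau_k=1$. The increment $\tau_t-\tau_{t-1}$ is $1/N_t$ if step $t$ selects a node outside $O$, and $\tau_t/N_t$ otherwise. Convexity of $\Lambda$ and (1) give

$$0\le\mu_tN_t\le\begin{cases}\lambda(\tau_t)&\text{for a step outside }O,\\ \frac4e\Lambda(\tau_t)&\text{for a step inside }O.\end{cases}\tag{3}$$

Fix a node $v$. Let $y_t$ be the weight of the edge to $v$ from the $t$-th selected node, and let $p_t=\prod_{j\le t}(1-y_j)$. Let $c_t$ and $q_t$ be the total edge weights to $v$ from $O\cap S_t$ and $O\setminus S_t$, respectively. Write $W=W_{sum}(S_k,v)$ and

$$X=W-\sum_{t=1}^k\mu_t\,p_{t-1}(N_ty_t-q_{t-1}).$$

Step $t$ gains at least as much as each of the $N_t$ nodes of $O\setminus S_{t-1}$ would. Hence the weighted sum of $p_{t-1}(N_ty_t-q_{t-1})$ over all $v$ is nonnegative, and the weighted sum of $X$ is at most $W_{sum}(S_k)$. It suffices to prove $X\ge(1-r)W_{sum}(O,v)$.

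*Reduction to a single step.* For each step outside $O$, replace $y_t$ by an independent 0/1 variable with the same mean. The subtracted sum is multilinear in these variables and $W$ is concave, so the expectation of $X$ does not increase. We may thus assume that these $y_t$ are 0 or 1.

Let $T$ be the first step outside $O$ with $y_T=1$, or $T=k$ if there is none. The terms after $T$ vanish. Write $\lambda$ and $\Lambda$ for their values at $\tau_T>0$. By (1) and (3), every $t\le T$ with $y_t>0$ satisfies $\mu_tN_t\le(\lambda/\Lambda)\Lambda(\tau_t)$. Since $p_{t-1}y_t=p_{t-1}-p_t$, summation by parts gives

$$\sum_{t\le T}\mu_tN_tp_{t-1}y_t\le\frac\lambda\Lambda\sum_{t\le T}\mu_t(p_{t-1}-p_T).$$

The numbers $\mu_t/\Lambda$ for $t\le T$ add up to one. So for some $t\le T$, with $(p,c,q)=(p_{t-1},c_{t-1},q_{t-1})$,

$$X\ge W-\lambda(p-p_T)+\Lambda pq.\tag{4}$$

Only nodes of $O$ contribute to $p$, so $1-c\le p\le e^{-c}$. We must show $X\ge(1-r)\min\{1,c+q\}$. When $c<1$, a lower bound on $X$ that is affine and nondecreasing in $q$ needs checking only at $q=0$ and $q=1-c$.

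*Case $W=1$.* By (4), $X\ge1-p(\lambda-\Lambda q)$. This is at least $1-1/e>1-r$ if $c\ge1$ or $\lambda\le\Lambda q$. Otherwise $X\ge1-e^{-c}(\lambda-\Lambda q)$. At $q=0$ this bound is at least $1-e^{-c}\ge(1-r)c$. At $q=1-c$ it is at least $1-r$, by (2).

*Case $W<1$.* Now $T=k$, $\Lambda=1/(4r)$ and $W=c_k$. Since $p-p_k\le c_k-c$ and $\lambda<1$, (4) gives $X\ge c+(1-c)q/(4r)$. At $q=0$ this is $c$. At $q=1-c$ it is $1-q+q^2/(4r)\ge1-r$. ∎

**Theorem V.2.** $d(sum,prob)=1/(1-r)$.

*Proof:* The upper bound is Theorem V.1. For the lower bound, fix $m$ and let $k$ be much larger. Take a grid with rows $1,\dots,k$ and $*$, and budget $k+m+1$. Let $c_t=c(t/k)$ and $c_*=1-2r$, rounded to multiples of $1/k$. The sensors are as follows.

- There are $m$ *heavy* sensors, each with edges of weight $c_t/m$ to row $t$, for every $t\le k$.
- One more heavy sensor has edges of weight $c_*$ to row $*$.
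- Each column has a sensor whose edge in row $t$ has weight $1-c_t$, including $t=*$.
- Each row $t\le k$ has a row sensor.

Let $p_t=(1-c_t/m)^m$, $R_0=1$ and $R_t=R_{t-1}(1-\frac{1-c_t}k)$. The row weights are

$$\omega_t=\frac{R_{t-1}}{kp_t},\qquad\omega_*=\frac{R_k}{(1-c_*)^2}.$$

The gains of the heavy sensors are bounded below independently of $k$, and all other gains are $O(1/k)$. Both algorithms therefore select the heavy sensors first.

Suppose the row sensors $1,\dots,t-1$ are selected next. Under *prob*, row sensor $t$ gains $R_{t-1}/k$, and later row sensors gain less. Since $\omega_jp_j(1-c_j)=R_{j-1}-R_j$, a column sensor also gains $R_{t-1}/k$. So $ALG_{prob}$ may select all the row sensors.

Under *sum*, a column sensor gains at least $1/k$, whichever other columns have been selected. A row sensor gains at most $\omega_t(1-c_t)\le\omega_tp_t\le1/k$. So $ALG_{sum}$ selects the column sensors and covers every target fully.

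Let $k\to\infty$ and then $m\to\infty$. Then $R_{\lfloor\tau k\rfloor}$ tends to the solution of $R'=-(1-c(\tau))R$ with $R(0)=1$. This is $e^{-\tau}$ for $\tau\le\ln2$ and $\frac14e^{\tau-c(\tau)}$ afterwards. Consequently,

$$\sum_{t\le k}\omega_t\to\int_0^1R(\tau)e^{c(\tau)}\,d\tau=\frac12+\frac{e-2}4=\frac e4,\qquad\omega_*\to\frac{R(1)}{4r^2}=\frac e4.$$

Row $*$ holds half the weight in the limit, and $ALG_{prob}$ misses a $2r$ fraction of it. The ratio tends to $1/(1-r)$. ∎

### B. Selecting by sum and evaluating by prob

**Theorem V.3.** $d(prob,sum)=(\frac e{e-1})^2$.

*Proof:* The upper bound is [1, Theorem V.2]. For the lower bound, let $k=m^2$. Take a grid of total weight one with $\omega_t=\frac1m(1-\frac1m)^{t-1}$ for $t\le m$, and a last row holding the remainder. Every column has a column sensor. Every row $t\le m$ has $m$ row sensors with edges of weight $1/m$. Ties favor row sensors.

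Once the rows before $t$ are fully covered under *sum*, a sensor of row $t$ gains $(1-\frac1m)^{t-1}/k$, and no sensor gains more. So $ALG_{sum}$ selects all $k$ row sensors. Their *prob* value is $(1-(1-\frac1m)^m)^2$.

After the same first step, a column sensor gains $(1-\frac1k)/k$ under *prob*, and a row sensor gains at most $(1-\frac1m)/k$. So $ALG_{prob}$ continues with $k-1$ columns and has value at least $1-1/k$. Let $m\to\infty$. ∎

### C. The pairs that involve max

**Theorem V.4.** For unit weights, $d_n(max,sum)$, $d_n(max,prob)$ and $d_n(sum,max)$ are all $(\frac12+o(1))\sqrt n$. Moreover, $d_n(prob,max)=(\kappa+o(1))\sqrt n$, where

$$\kappa=\max_{y>0}\frac{1-e^{-y}}{2\sqrt y}=0.3190\ldots$$

*Proof:* For the upper bounds, we may assume that the ratio is at least $\sqrt n/10$. Its denominator is then $O(\sqrt n)$. Every greedy run starts with a best single node, so the ratio is at most $k$, and hence $k\to\infty$.

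First let $S=ALG_b$ with $b\in\{sum,prob\}$, and put $B=OPT_{max}\le n$. The first $j=\lceil\sqrt k\rceil$ steps collect value at least $(1-o(1))jB/k$, of which at most $k$ lies on nodes of $S$. So one selected node has edges of total weight at least $(1-o(1))B/k-k/j$ to nodes outside $S$. Adding the self-loops,

$$W_{max}(S)\ge(1-o(1))(k+B/k)\ge(2-o(1))\sqrt B.$$

Next let $S=ALG_{max}$, with first gain $A$ and last gain $g$. Because of its self-loop, each node has an uncovered part of at most $g$. Thus $n\le W_{max}(S)+ng$, and $g\ge1-o(1)$. With $y=Ak/n$,

$$W_{max}(S)\ge A+(k-1)g\ge(2-o(1))\sqrt{yn}.$$

The edges leaving any $k$ nodes weigh at most $yn$ in total, so $OPT_{sum}\le n\min\{1,y\}$. Lemma IV.1 and concavity give $OPT_{prob}\le n(1-e^{-y})+OPT_{max}/e$. Since $OPT_{max}=O(W_{max}(S))$, the last two upper bounds follow.

The first three lower bounds are [1, Theorems V.3–V.5], padded with isolated nodes. For the fourth we retune an example of [1]. Let $y$ attain $\kappa$. Give each of $k$ nodes edges of weight $y/k$ to the same $\lfloor k^2/y\rfloor$ other nodes, and add $k$ isolated nodes. After one step, $ALG_{max}$ may select only isolated nodes, for a *prob* value of at most $2k$. The value of $ALG_{prob}$ is $(1-e^{-y}+o(1))k^2/y$, and $n=(1+o(1))k^2/y$. ∎

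## VI. HYBRID SELECTION

### A. Greedy hybrids

The hybrid of [1] selects a best single node and then alternates *sum*-steps and *max*-steps. Each criterion receives at least $k/2$ steps, so the result is $(1-e^{-1/2})$-good for $\{max,sum\}$. No other schedule has a better guarantee, even one that is random or tailored to the instance.

**Theorem VI.1.** For every $\varepsilon>0$ there are an instance with unit weights and a tie-breaking order for which no sequence of *max*-steps and *sum*-steps gives a $(1-e^{-1/2}+\varepsilon)$-good set for $\{max,sum\}$.

*Proof:* Let $k=m^2$ for a large square $m$. The instance has two parts.

The first is a grid of total weight one with $\omega_t=\frac1k(1-\frac1k)^{t-1}$ for $t\le k$, and a last row holding the remainder. It has sensors for all columns and for the first $k$ rows.

The second has targets of weight $m^{-1/2}(1-\frac1m)^{t-1}$ for $t\le m+2$, and a last target that brings the total to $\sqrt m$. Each target but the last has $m-1$ private sensors with edges of weight $1/m$. One sensor $z$ has edges of weight $1/m$ to every target of this part, and $k$ *uniform* sensors have edges of weight $1/k$ to every target of this part. Ties favor row sensors and private sensors.

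The column sensors show $OPT_{max}\ge1$, and the uniform sensors show $OPT_{sum}\ge\sqrt m$. The first step selects $z$, after which the second part offers no gain under *max*. The *max*-steps thus select the rows in order. The *sum*-steps select private sensors, target by target: these tie with the uniform sensors and gain more than $1/k$.

If a fraction $\theta$ of the steps are *max*-steps, the two approximation factors are at most $1-e^{-\theta}+o(1)$ and $1-e^{-(1-\theta)}+o(1)$. ∎

It is stated in [1, Section VI] that the alternating hybrid attains half the value of the greedy solution for the right criterion. This holds if the two greedy runs are kept separate. It fails if gains are measured against all nodes selected so far.

**Theorem VI.2.** There are instances with unit weights on which, under every tie-breaking rule, the alternating hybrid has *max* value $(1-e^{-1/2}+o(1))\,W_{max}(ALG_{max})$ as $k\to\infty$.

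*Proof:* Take a grid of total weight one. Row 0 has weight $\frac1{2k}$. For $1\le t\le k$, row $t$ holds a $\frac1k(1+\frac1{2k})$ fraction of the weight outside the earlier rows, which is less than $1/k$. A last row holds the remainder. There are sensors for all columns and for rows $1,\dots,k$.

Add a target of weight 2 and sensors $z_0,\dots,z_k$. The edge to this target has weight $2/k$ from $z_0$ and $1/k$ from the others. Sensor $z_1$ also covers row 0 fully.

Both algorithms start with $z_0$. Then $ALG_{max}$ selects $k-1$ columns, for a value of $1+o(1)$. The hybrid selects $z_1$ second. From then on its *max*-steps strictly prefer the next row to any column, and its *sum*-steps select further sensors $z_j$. Its *max* value tends to $1-e^{-1/2}$. ∎

### B. The best polynomial-time hybrid

From now on, $\mathcal C$ contains *max* and at least one other criterion. We give a fraction $1-s$ of the budget to *max*, and aim for the factor

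$$\alpha=1-e^{s-1}.$$

If $|\mathcal C|=2$, define $s$ by $s=1-e^{s-1}$, which gives $\alpha=\alpha_2=1-\Omega$. If $|\mathcal C|=3$, define $s$ by $h(s)=1-e^{s-1}$, where

$$h(s)=\min_{0\le\beta\le1}\ \max_{0\le t\le s}\ \min\left\{t+e^{-\beta}(s-t),\ \frac{1-e^{-t}+e^{-\beta}(s-t)}{1-\beta e^{-\beta}}\right\},\tag{5}$$

and call the resulting factor $\alpha_3$. The solution exists and is unique, because $h$ is continuous and nondecreasing with $h(0)=0$. Numerical evaluation gives $\alpha_3\approx0.4277$. The proofs use only the bounds in Lemma VI.5.

**Theorem VI.3.** For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds an $(\alpha_{|\mathcal C|}-\varepsilon)$-good set with probability at least 2/3. This holds for every budget and arbitrary node weights.

**Theorem VI.4.** Unless NP = RP, no randomized polynomial-time algorithm finds an $(\alpha_{|\mathcal C|}+\varepsilon)$-good set with probability 2/3, for any fixed $\varepsilon>0$. This holds even for unit weights.

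We prove Theorem VI.3 through four lemmas, and Theorem VI.4 in Section VI-C.

**Lemma VI.5.** If $|\mathcal C|=3$, then $0.441<s<0.45$ and $0.423<\alpha_3<0.4283$.

*Proof:* At $s=0.441$, take $e^{-\beta}=0.9$. The first entry in (5) increases with $t$, and the second decreases for $t\ge\beta$. Both are below 0.427 at $t=0.3$. So $h(0.441)<0.427<1-e^{-0.559}$.

At $s=0.45$, take $t=\min\{2\beta,s\}$. The first entry is at least $s-\beta(s-t)\ge s-s^2/8>0.424$. For $\beta\le s/2$, the inequality $1-e^{-2\beta}\ge2\beta e^{-\beta}$ makes the second entry at least $s/(e^\beta-\beta)>0.43$. For larger $\beta$ it increases with $\beta$. So $h(0.45)>0.424>1-e^{-0.55}$. ∎

Let $P=\{x\in[0,1]^n:\sum_jx_j\le k\}$. For $x\in P$, define

$$\ell_i(x)=\sum_jw_{ji}x_j,\qquad m_i(x)=\max\Big\{\sum_jw_{ji}\xi_j:\ 0\le\xi\le x,\ \sum_j\xi_j\le1\Big\}.$$

Let $L_{max}$, $L_{sum}$ and $L_{prob}$ be the maxima over $P$ of the concave functions

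$$\sum_iw_im_i(x),\qquad\sum_iw_i\min\{1,\ell_i(x)\},\qquad\sum_iw_i(1-e^{-\ell_i(x)}).$$

Let $x^{max}$, $x^{sum}$ and $x^{prob}$ attain them. Using Lemma IV.1 for the last inequality,

$$OPT_{max}\le L_{max},\qquad OPT_{sum}\le L_{sum},\qquad OPT_{prob}\le L_{prob}+L_{max}/e.\tag{6}$$

We measure the worth of the scaled solution $sx$ by the concave functions

$$F_{sum}(x)=\sum_iw_i\min\{s,\,s\ell_i(x)\},\qquad F_{prob}(x)=\sum_iw_i\min\{\tfrac12,\,1-e^{-s\ell_i(x)}\}.$$

The next lemma shows that the share spent on *max* pays for all rounding losses.

**Lemma VI.6.** Let $x\in P$. Let $R$ contain each $v_j$ independently with probability $sx_j+(1-s)x_j^{max}$. Then

$$E\,W_{max}(R)\ge\alpha L_{max},\qquad E\,W_{sum}(R)\ge F_{sum}(x),\qquad E\,W_{prob}(R)\ge F_{prob}(x)+\tfrac\alpha2L_{max}.$$

*Proof:* Fix $v_i$, and let $\xi$ attain $m^*=m_i(x^{max})$. Let $Y_j$ be independent 0/1 variables with means $(1-s)x_j^{max}$, and let $Z=\max_jw_{ji}Y_j$. For $\theta\ge0$, concavity gives

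$$\Pr[Z>\theta]\ge1-\exp\Big(-(1-s)\sum_{j:\,w_{ji}>\theta}\xi_j\Big)\ge\alpha\sum_{j:\,w_{ji}>\theta}\xi_j.$$

Integrating over $\theta$ gives $EZ\ge\alpha m^*$, and the first claim follows.

For *prob*, let $f=\min\{\frac12,1-e^{-s\ell_i(x)}\}$. Since $\ell_i(x^{max})\ge m^*$ and $m^*\le1$,

$$E\,W_{prob}(R,v_i)\ge1-e^{-s\ell_i(x)}e^{-(1-s)m^*}\ge1-(1-f)(1-\alpha m^*)\ge f+\tfrac\alpha2m^*.$$

For *sum*, let $x'=x/\max\{1,\ell_i(x)\}$. Take further independent 0/1 variables $X_j$ with means $sx_j'$, and let $U=\sum_jw_{ji}X_j$. Replace the indicator of $v_j\in R$ by $X_j+Y_j$, one index at a time. The new variable has no larger mean, and a nondecreasing concave $\phi$ satisfies $\phi(N)\le\phi(0)+N(\phi(1)-\phi(0))$ for integers $N\ge0$. So the expected coverage does not increase. With $T=\min\{1,U\}$, we get

$$E\,W_{sum}(R,v_i)\ge E\min\{1,T+Z\}\ge ET+(1-ET)\,EZ.$$

The mean of $U$ is $u=\min\{s,s\ell_i(x)\}$. The vector $(w_{ji}x'_j)_j$ is feasible in the definition of $m_i(x)$, so

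$$\operatorname{Var}U\le s\sum_jw_{ji}^2x_j'\le s\,m_i(x).$$

We also have $U-T\le(U-u)^2/(4(1-u))$ and $ET\le u\le s$. Therefore

$$E\,W_{sum}(R,v_i)\ge u-\frac s{4(1-s)}\,m_i(x)+(1-s)\alpha\,m_i(x^{max}).$$

As $s<0.45$, the coefficient $\frac s{4(1-s)}$ is below 0.21 and $(1-s)\alpha$ is above 0.23. Sum over $i$ with weights $w_i$, and use the optimality of $x^{max}$. ∎

**Lemma VI.7.** Some $x\in P$ satisfies $F_a(x)\ge\alpha L_a$ for every $a\in\mathcal C\setminus\{max\}$.

*Proof:* If $|\mathcal C|=2$, then $\alpha=s$ and $x=x^a$ works, because $1-e^{-s\ell}\ge s(1-e^{-\ell})$.

Let $|\mathcal C|=3$. Since $F_{sum}$ and $F_{prob}$ are concave, the minimax theorem reduces the claim to finding, for each $\mu\in[0,1]$, a point $x\in P$ with

$$(1-\mu)F_{sum}(x)+\mu F_{prob}(x)\ge\alpha\big((1-\mu)L_{sum}+\mu L_{prob}\big).$$

For $\mu=0$, take $x^{sum}$. Otherwise let $z=\alpha\mu<s$, and define $x$ by $sx=(s-z)x^{sum}+zx^{prob}$. Put

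$$g(u)=(1-\mu)\min\{s,u\}+\mu\min\{\tfrac12,1-e^{-u}\}.$$

Taking $\ell=\min\{1,\ell_i(x^{sum})\}$ and $\beta=\ell_i(x^{prob})$, we see that it suffices to prove

$$g((s-z)\ell+z\beta)\ge\alpha(1-\mu)\ell+z(1-e^{-\beta})\qquad(0\le\ell\le1,\ \beta\ge0).$$

By concavity we need only $\ell=0$ and $\ell=1$. At $\ell=0$, both minima in $g(z\beta)$ are at least $z(1-e^{-\beta})$. At $\ell=1$, write $u=s-z(1-\beta)$. The claim becomes

$$H(\beta):=g(u)-\alpha(1-\mu e^{-\beta})\ge0.$$

*Case $\beta\le1$.* Here $0<u\le s$, so neither cap in $g$ matters. The derivative $H'=z(g'(u)-e^{-\beta})$ is negative at 0 and positive as $\beta$ approaches 1. At the minimum of $H$ on $[0,1]$ we therefore have $g'(u)=e^{-\beta}$. For this $\beta$, since $h(s)=\alpha$, some $t\in[0,s]$ makes both entries of (5) at least $\alpha$. Concavity of $g$ gives

$$g(u)+e^{-\beta}(s-u)\ge g(t)+e^{-\beta}(s-t)\ge\alpha(1-\mu\beta e^{-\beta}).$$

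Substituting $s-u=\alpha\mu(1-\beta)$ gives $H(\beta)\ge0$.

*Case $\beta>1$.* Now $H=(1-\mu)(s-\alpha)+\mu\Delta$, where

$$\Delta=\min\{\tfrac12,1-e^{-u}\}-\alpha(1-e^{-\beta}).$$

Lemma VI.5 gives $s-\alpha>0.0127$ and $\Delta>-0.072$, which settles $\mu\le1/7$. If $\mu>1/7$, then $z>0.06$. Put $q=e^{1-\beta}$, and bound the concave function $q^{0.06}$ by its tangent at $1/4$:

$$e^{-u}\le0.644\,q^{0.06}\le0.644(0.87+0.23q)\le0.571+0.157q\le1-\alpha(1-q/e).$$

Hence $\Delta\ge0$. ∎

Random rounding needs a large budget to concentrate. For small budgets we use exhaustive search and the following lemma.

**Lemma VI.8.** Every instance has a $\frac12$-good set for any two criteria, and a $\frac37$-good set for all three.

*Proof:* The case $k=1$ is trivial. Let $O$ be optimal for *sum*, and let $v$ be its best single node. The value of $v$ is at least $OPT_{sum}/k\ge OPT_a/k$ for every $a$. By submodularity, adding to $v$ a suitable set of $i$ nodes from an optimum for $a$ attains the fraction

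$$1-\Big(1-\frac ik\Big)\Big(1-\frac1k\Big)\ge\frac{i+1}{k+1}\tag{7}$$

of $OPT_a$. For two criteria and odd $k$, apply (7) to each with $i=(k-1)/2$. For even $k$, take the best half of each optimum.

For three criteria, let $j=\lfloor4(k+1)/7\rfloor$. Then $1\le j\le k-1$ and $j\ge\frac47(k-\frac12)$. As $(1-\frac1k)^{k-1/2}\le1/e$,

$$\theta:=1-(1-1/k)^j\ge1-e^{-4/7}>3/7.$$

Let $J$ consist of $v$ and $j-1$ other nodes of $O$, chosen uniformly at random. Consider a node whose edge from $v$ has weight $w$ and whose *sum* coverage by $O$ is $o\in[w,1]$. By Maclaurin's inequality, its expected *prob* coverage by $J$ is at least

$$f(w,o)=1-(1-w)\Big(1-\frac{o-w}{k-1}\Big)^{j-1}.$$

Differentiation shows that $f(\cdot,1)$ is convex and nondecreasing, and $f(1/k,1)=\theta$. Let $\nu\ge0$ be its slope at $1/k$. Then

$$f(w,o)\ge\theta o+\nu(w-o/k)$$

holds at $o=1$. It holds at $o=w$ because $f(w,w)=wf(1,1)$, and in between by concavity in $o$.

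Summing over all nodes, some $J$ has $W_{prob}(J)\ge\theta\,OPT_{sum}$. This serves both *prob* and *sum*. Add $k-j$ nodes for *max* and apply (7). ∎

*Proof of Theorem VI.3:* Let $\varepsilon$ be small. If $k<12/\varepsilon^4$, search all sets. This suffices by Lemma VI.8, since $\alpha_2<1/2$ and $\alpha_3<3/7$.

Otherwise, compute $x^{max}$ and the point of Lemma VI.7 by convex programming, with an error of at most $\varepsilon$ times the best value of a single node. By (6) and Lemma VI.6, the set $R$ has $E\,W_a(R)\ge(\alpha-O(\varepsilon))OPT_a$ for each $a\in\mathcal C$.

Keep each node of $R$ with probability $1-5\varepsilon$. By submodularity, this retains at least that fraction of each expectation. Then add the first $\lceil\varepsilon k\rceil$ nodes of $ALG_a$ for each $a\in\mathcal C$, at most $4\varepsilon k$ nodes in all. Call the result $S$.

Given the greedy nodes, no single node changes $W_a$ by more than $OPT_a/(\varepsilon k)$. The inclusion probabilities add up to at most $k$, so the Efron–Stein inequality gives $\operatorname{Var}W_a(S)\le OPT_a^2/(\varepsilon^2k)$. Also $\operatorname{Var}|S|\le k$. By Chebyshev's inequality, $S$ is $(\alpha-O(\varepsilon))$-good with probability at least $1-4/(\varepsilon^4k)\ge2/3$. Rescale $\varepsilon$. ∎

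### C. Why no efficient hybrid does better

We use the gap form of Feige's theorem [3]. For every $\delta>0$, given a family of subsets of a universe $\mathcal U$ and a number $k$, it is NP-hard to distinguish the following cases:

- Some $k$ sets cover $\mathcal U$.
- No $k$ sets cover more than a $1-1/e+\delta$ fraction of $\mathcal U$.

We may assume that $k$ exceeds any given constant, since smaller budgets can be solved by enumeration.

*Proof of Theorem VI.4:* If $|\mathcal C|=2$, let $\beta=0$. If $|\mathcal C|=3$, fix $\beta\in[0,1]$ such that $e^{-\beta}$ is rational and the maximum over $t$ in (5) is below $\alpha+\varepsilon/2$. Fix a positive rational $\eta\le\varepsilon/4$. Build an instance with budget $k$ and three parts:

1. A target of weight $1/|\mathcal U|$ for each element, and a sensor for each set, with edges of weight one to its elements.
2. A target of weight $\eta k$, and $k$ sensors with edges of weight $1/k$ to it.
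3. A target of weight $\eta k^2$, and $k$ sensors with edges of weight $e^{-\beta}/k^2$ to it.

The conversion of Section IV, with $N\ge k^2$, gives an instance of polynomial size with unit weights and changes values by $o(1)$.

A set with $tk$ sensors from part 2 and $t'k$ sensors from part 3 has

$$\frac{W_{sum}}{\eta k}=t+e^{-\beta}t'+o(1),\qquad\frac{W_{prob}}{\eta k}=1-e^{-t}+e^{-\beta}t'+o(1).$$

The choices $(t,t')=(1,0)$ and $(\beta,1-\beta)$ show that

$$OPT_{sum}\ge\eta k,\qquad OPT_{prob}\ge\eta k(1-\beta e^{-\beta}-o(1)).$$

So if $t+t'\le s$, the approximation factors for *sum* and *prob* are at most the two entries of (5), up to $o(1)$. For two criteria, both entries are at most $s=\alpha$. For three, one of them is below $\alpha+\varepsilon/2$. An $(\alpha+\varepsilon)$-good set therefore has fewer than $(1-s)k$ sensors in part 1.

Suppose that $k$ sets cover $\mathcal U$, so that $OPT_{max}\ge1$. Parts 2 and 3 contribute at most $2\eta$ under *max*. Hence the part 1 sensors of an $(\alpha+\varepsilon)$-good set leave at most a fraction $1-\alpha-\varepsilon/3=e^{s-1}-\varepsilon/3$ of $\mathcal U$ uncovered.

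Complete them greedily to $k$ sets. This takes at least $sk$ steps, and each multiplies the uncovered fraction by at most $1-1/k$. What remains uncovered is at most

$$(e^{s-1}-\varepsilon/3)\,e^{-s}<1/e-\varepsilon/9.$$

No such $k$ sets exist in the second case of Feige's theorem with $\delta=\varepsilon/9$. The algorithm would therefore distinguish the two cases with one-sided error, giving NP = RP. ∎

## VII. CONCLUSION

For unit costs, the two bounded prices of [1] are now known exactly. The other four are known, for unit weights, up to a factor $1+o(1)$. The two directions between *sum* and *prob* are unequal: selecting by *prob* risks a factor of 1.623, while selecting by *sum* risks 2.503.

Changing the schedule of *max*-steps and *sum*-steps cannot improve on alternation in the worst case. Rounding fractional solutions does improve on it, and reaches the polynomial-time thresholds $\alpha_2$ and $\alpha_3$ if NP ≠ RP.

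We have not treated arbitrary node costs. We also do not know the best guarantee of a greedy hybrid that may use *prob*-steps, or whether a fast combinatorial algorithm attains $\alpha_2$.
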